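\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\one}{\mathsf{1}}
\newcommand{\bx}{\mathbf{x}}

\begin{document}

\title{A short proof of balance for approximate $k$-d trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $k$-d tree can be built in one pass over distributed data if its medians are replaced by the roots of certain trigonometric equations. The main theorem of Chakravorty, Cleveland and Wolfe states that such a root asymptotically halves the observations in its cell. We give a short, self-contained proof. Squaring the error due to a face of a cell eliminates the position of that face, and leaves an average over pairs of observations. This average tends to zero because two independent observations do not tie. The argument treats all cells at once, assumes only that no coordinate has an atom, and lets the sample size and the order of approximation grow at arbitrary rates.
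\end{abstract}

\section{Introduction}\label{sec:introduction}

Proximity search in a large data set usually starts by dividing the data into cells of similar occupancy. The $k$-d tree of \citet{Bentley1975} does so by repeatedly cutting a cell at the median of one coordinate. Medians are expensive when the data are spread over many machines, whereas sums are cheap. For this reason \citet{CCW2022}, cited below as CCW, replace the indicator of a cell by a Fourier partial sum of order $J$. Every approximate cell count is then a linear combination of the same $(2J+1)^p$ sums over the data, where $p$ is the dimension. Their main result (Theorems 3.6 and 3.7) says that a cut which equalizes the approximate counts asymptotically halves the true count.

The proof in CCW is the only one we know. It first establishes boundedness of the partial sums and uniform convergence away from the faces of a cell, in one and then in $p$ dimensions, using a lemma of \citet{CCW2021}. It next removes a neighborhood of the faces, whose probability is controlled by absolute continuity. A further argument, under a second assumption, accounts for observations on the cut. Along the way, a limit proved for a fixed cell is applied to the children of that cell, although they move with the data and with $J$. This step needs a uniformity that is not proved there.

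Fourier estimates of distribution functions have a long history; see \citet{Tarter1970} for the multivariate case. In one dimension, \citet[Theorem 4]{Pitschel2019} bounds the truncation error for a discrete law in terms of the largest mass of a short interval, \citet{Bobkov2024} gives uniform bounds for the remainder in the inversion formula, and \citet{Klar2024} prove uniform strong consistency for Fej\'er means. Our ingredients are likewise classical. Lemma \ref{lemma:step} is a textbook estimate for the square wave \citep[see][]{Zygmund1959}. The squaring step adapts the usual symmetrization bound for the concentration function of \citet{Levy1937}, by way of Peetre's inequality. The strong law for pair averages is a case of that of \citet{Hoeffding1961}. We prove each in the form we need.

Our contribution is to combine these into one deterministic inequality from which the whole theorem follows. No neighborhood of the faces is removed, observations on the cut need no separate treatment, and no uniform law of large numbers is used. Section \ref{sec:intuition} explains the idea, and section \ref{sec:main} states the results. Section \ref{sec:tree} passes from one cut to a full tree, and section \ref{sec:disc} discusses the hypotheses. The proofs are in Appendices \ref{ap:approx} and \ref{ap:stoch}.

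\section{Intuition underlying the proof}\label{sec:intuition}

Let $\bx_1,\dots,\bx_n$ be points of $(0,1)^p$, with coordinates $x_{i,l}$. A \emph{cell} is a nonempty box $B=\prod_{l=1}^p(a_l,b_l)\subseteq(0,1)^p$. The construction rests on the Fourier series of the square wave \citep{Zygmund1959}:
\begin{equation}\label{eq:wave}
\frac2\pi\sum_{j=1}^\infty\frac{\sin((2j-1)z)}{2j-1}=\frac12\qquad(0<z<\pi).
\end{equation}
For $x,c\in(0,1)$ and an integer $J\ge1$, it suggests approximating $\one(x<c)$ by
\[
S_J(x,c)=\frac12+\frac2\pi\sum_{j=1}^J\frac{\sin((2j-1)(c-x))}{2j-1}.
\]
At the endpoints we use the exact values $S_J(x,0)=0$ and $S_J(x,1)=1$. The approximate indicator of $B$ is
\begin{equation}\label{eq:indicator}
\one_J(\bx,B)=\prod_{l=1}^p\big(S_J(x_l,b_l)-S_J(x_l,a_l)\big).
\end{equation}
By the formula for the sine of a difference, the $l$th factor is exactly the sum $\sum_{j=0}^{2J}\mathsf{c}_j(x_l)\mathsf{g}_j(a_l,b_l)$ used by CCW. The true and approximate proportions of the data in $B$ are
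\[
\mu_n(B)=\frac1n\sum_{i=1}^n\one(\bx_i\in B),\qquad
\mu_{n,J}(B)=\frac1n\sum_{i=1}^n\one_J(\bx_i,B).
\]
CCW write these as $\bar{\one}(\mathbf{X},\mathbf{a},\mathbf{b})$ and $\bar{\one}_J(\mathbf{X},\mathbf{a},\mathbf{b})$.

Cutting $B$ at $m\in(a_t,b_t)$ along coordinate $t$ gives two \emph{children}, $L_m=B\cap\{x_t<m\}$ and $R_m=B\cap\{x_t>m\}$. An \emph{approximate median} is any $m\in(a_t,b_t)$ with $\mu_{n,J}(L_m)=\mu_{n,J}(R_m)$.

Two observations drive the proof. First, the approximate proportions are exactly additive. When we add \eqref{eq:indicator} for $L_m$ and $R_m$, the term $S_J(x_t,m)$ cancels, even for a point on the cut. At an approximate median, therefore,
\begin{equation}\label{eq:half}
\mu_{n,J}(L_m)=\mu_{n,J}(R_m)=\tfrac12\mu_{n,J}(B).
\end{equation}
So it suffices to compare $\mu_{n,J}$ with $\mu_n$, provided that we do so for all cells at once.

Second, the two differ appreciably only if many observations are close to a face, and \emph{two numbers close to the same point are close to each other}. The latter property does not mention the face. Its quantitative form, for $\phi_J(z)=1/(1+J|z|)$, is Peetre's inequality
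\begin{equation}\label{eq:peetre}
\phi_J(u-c)\,\phi_J(v-c)\le\phi_J(u-v),
\end{equation}
which holds because $(1+J|u-c|)(1+J|v-c|)\ge1+J|u-v|$.

\section{Main results}\label{sec:main}

We first bound the error for an arbitrary data set, and then show that the bound vanishes for a random sample.

\subsection{Approximation of cell counts}\label{subsec:approx}

The function $\phi_J$ controls the error at a single face.

\begin{lemma}\label{lemma:step}
For $x\in(0,1)$ and $c\in[0,1]$, the number $S_J(x,c)$ is within $\phi_J(x-c)$ of both $\one(x<c)$ and $\one(x\le c)$.
\end{lemma}

\begin{proof}
This is proved in Appendix \ref{pf:step}.
\end{proof}

We measure how many pairs of observations nearly tie in some coordinate by
\[
\Delta_{n,J}=3^p\sum_{l=1}^p\bigg(\frac1{n^2}\sum_{i,k=1}^n\phi_J(x_{i,l}-x_{k,l})\bigg)^{1/2}.
\]

\begin{lemma}\label{lemma:cell}
For every data set, every $J\ge1$ and every cell $B$,
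\[
|\mu_n(B)-\mu_{n,J}(B)|\le\Delta_{n,J}.
\]
\end{lemma}

\begin{proof}
This is proved in Appendix \ref{pf:cell}.
\end{proof}

\subsection{Almost sure balance}\label{subsec:stoch}

Now let $\bx_1,\bx_2,\dots$ be independent copies of a random vector $\tilde\bx$ with law $P$ on $(0,1)^p$.

\begin{assumption}\label{as:atoms}
No coordinate has an atom: $P(\tilde x_l=c)=0$ for all $l$ and $c$.
\end{assumption}

This is weaker than the absolute continuity required by CCW (their Assumption 3.4). Their Assumption 3.5 will not be needed. By a \emph{joint limit} we mean a limit as $\min(n,J)\to\infty$.

\begin{lemma}\label{lemma:ties}
Under Assumption \ref{as:atoms}, there are constants $\Delta_J\to0$ such that, almost surely, $\lim_{n\to\infty}\Delta_{n,J}=\Delta_J$ for every $J$. Almost surely, the joint limit of $\Delta_{n,J}$ is zero.
\end{lemma}

\begin{proof}
This is proved in Appendix \ref{pf:ties}.
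\end{proof}

\begin{theorem}\label{thm:main}
Under Assumption \ref{as:atoms}, fix a cell $B$ and a coordinate $t$. For each $n$ and $J$, cut $B$ along $t$ at any approximate median (or anywhere, if there is none), and let $C_{n,J}$ be either child.
\begin{enumerate}
\item[(A)] $\lim_{J\to\infty}E\big[\one(\tilde\bx\in B)-\one_J(\tilde\bx,B)\big]=0$.
\item[(B)] Almost surely, $\lim_{J\to\infty}\lim_{n\to\infty}\big(\mu_n(B)-\mu_{n,J}(B)\big)=0$.
\item[(C)] If $P(B)>0$, then almost surely an approximate median exists for all sufficiently large $n$ and $J$.
\item[(D)] Almost surely, however the cuts and children are chosen,
\[
\lim_{J\to\infty}\liminf_{n\to\infty}\mu_n(C_{n,J})
=\lim_{J\to\infty}\limsup_{n\to\infty}\mu_n(C_{n,J})
=\frac12\lim_{n\to\infty}\mu_n(B).
\]
This common value is $P(B)/2$, and it is also the joint limit of $\mu_n(C_{n,J})$.
\end{enumerate}
\end{theorem}

\begin{proof}
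This is proved in Appendix \ref{pf:main}.
\end{proof}

Parts (A) and (B) are Theorem 3.6(A, B) of CCW. Part (D), applied to the left and to the right child, gives their Theorems 3.6(C) and 3.7. Part (C) supplies the existence that those statements presuppose.

In (D), CCW write a plain inner limit in $n$, and their formula follows whenever that limit exists. Since approximate medians need not be unique, it can fail to exist (Appendix \ref{ap:example}). We therefore use upper and lower limits, as \citet{CCW2021} do for quantiles.

\section{Balance of the whole $k$-d tree}\label{sec:tree}

Lemma \ref{lemma:cell} holds for every cell, so it applies to the data-dependent cells of a tree. The root $(0,1)^p$ has approximate proportion $1$. By \eqref{eq:half}, a cell $C$ obtained from it by $d$ cuts at approximate medians has $\mu_{n,J}(C)=2^{-d}$ exactly. Hence
\begin{equation}\label{eq:tree}
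|\mu_n(C)-2^{-d}|\le\Delta_{n,J}.
\end{equation}
There are no errors to sum over the levels of the tree.

Appendix \ref{pf:main} shows that any cell with $\mu_n(C)>2\Delta_{n,J}$ has an approximate median along each coordinate. By \eqref{eq:tree} and induction on $d$, the construction can thus be continued to depth $D$ whenever $3\Delta_{n,J}<2^{1-D}$. Now fix $D$ and $\epsilon>0$, and let Assumption \ref{as:atoms} hold. By Lemma \ref{lemma:ties}, almost surely for all large $n$ and $J$, the tree of depth $D$ exists and every leaf count is within $\epsilon n$ of $n/2^D$. This is the conclusion of section 4 of CCW.

\section{Discussion}\label{sec:disc}

We have reduced the balance of an approximate $k$-d tree to the absence of ties between two independent observations. The quantity $\Delta_{n,J}$ serves only the proof, and the algorithm is that of CCW without change. We have not tried to optimize the factor $3^p$ or the rate of convergence.

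Assumption \ref{as:atoms} cannot be weakened if every cell is to be halved. Suppose that $P(\tilde x_t=c)=\alpha>0$, and take a slab $B$ around the hyperplane $\{x_t=c\}$ so thin that $P(B)<2\alpha$. Any cut along $t$ leaves one child disjoint from this hyperplane. The proportion of the data in that child has upper limit at most $P(B)-\alpha<P(B)/2$, almost surely.

\appendix

\section{Proofs of results from section \ref{subsec:approx}}\label{ap:approx}

\subsection{Proof of Lemma \ref{lemma:step}}\label{pf:step}

\begin{proof}
The error is $0$ if $c\in\{0,1\}$, and is $1/2$ if $c=x$. Otherwise, since $S_J(x,c)=1-S_J(c,x)$, we may assume that $z=c-x\in(0,1)$. We must show that $|1-S_J(x,c)|\le\phi_J(z)$.

If $Jz\le1$, then the angles $(2j-1)z$ with $j\le J$ lie in $(0,2)$, so each term $\sin((2j-1)z)/(2j-1)$ lies in $[0,z]$. Thus $\frac12\le S_J(x,c)\le\frac12+\frac2\pi$, and the error is at most $\frac12\le\phi_J(z)$.

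If $Jz>1$, we use that the error is the tail of \eqref{eq:wave}. For every $K>J$,
\[
\bigg|\sum_{j=J+1}^K\sin((2j-1)z)\bigg|
=\frac{|\cos(2Jz)-\cos(2Kz)|}{2\sin z}\le\frac1{\sin z}\le\frac\pi{2z}.
\]
The weights $1/(2j-1)$ decrease, so summation by parts gives
\[
|1-S_J(x,c)|\le\frac2\pi\cdot\frac1{2J+1}\cdot\frac\pi{2z}\le\frac1{2Jz}\le\phi_J(z).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lemma:cell}}\label{pf:cell}

\begin{proof}
We have $\one(\bx\in B)=\prod_l\big(\one(x_l<b_l)-\one(x_l\le a_l)\big)$. By Lemma \ref{lemma:step}, the $l$th factor here differs from the $l$th factor of \eqref{eq:indicator} by at most $\phi_J(x_l-a_l)+\phi_J(x_l-b_l)\le2$. In particular, all factors have modulus at most $3$. Exchanging them one at a time gives
\begin{equation}\label{eq:faces}
|\one(\bx\in B)-\one_J(\bx,B)|\le3^{p-1}\sum_{l=1}^p\big(\phi_J(x_l-a_l)+\phi_J(x_l-b_l)\big).
\end{equation}
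For any $c$, expanding the square and applying \eqref{eq:peetre} gives
\begin{equation}\label{eq:square}
\bigg(\frac1n\sum_{i=1}^n\phi_J(x_{i,l}-c)\bigg)^2\le\frac1{n^2}\sum_{i,k=1}^n\phi_J(x_{i,l}-x_{k,l}).
\end{equation}
Average \eqref{eq:faces} over the data, and use \eqref{eq:square} with $c=a_l$ and $c=b_l$.
\end{proof}

\section{Proofs of results from section \ref{subsec:stoch}}\label{ap:stoch}

\subsection{Proof of Lemma \ref{lemma:ties}}\label{pf:ties}

\begin{proof}
Let $\tilde\bx'$ be an independent copy of $\tilde\bx$. Almost surely, for all $l$ and all continuous $h$ on $[0,1]^2$,
\[
\frac1{n^2}\sum_{i,k=1}^nh(x_{i,l},x_{k,l})\longrightarrow E\,h(\tilde x_l,\tilde x_l').
\]
Indeed, for each of the countably many monomials $h(u,v)=u^rv^s$, the left side is a product of two sample means, and the strong law of large numbers applies. The general case follows by uniform approximation with polynomials. Consequently
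\[
\Delta_{n,J}\longrightarrow\Delta_J:=3^p\sum_{l=1}^p\big(E\,\phi_J(\tilde x_l-\tilde x_l')\big)^{1/2}.
\]
By independence and Assumption \ref{as:atoms}, $\tilde x_l\ne\tilde x_l'$ almost surely, so $\Delta_J\to0$ by dominated convergence. Finally, $\Delta_{n,J}\le\Delta_{n,K}$ for $J\ge K$. The joint upper limit is therefore at most $\Delta_K$ for every $K$, and so is zero.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

\begin{proof}
(A, B) For each $J$, the strong law shows that $\mu_n(B)-\mu_{n,J}(B)$ converges almost surely to the expectation in (A). By Lemmas \ref{lemma:cell} and \ref{lemma:ties}, this limit has modulus at most $\Delta_J$, which tends to zero.

(C) The function $G(m)=\mu_{n,J}(L_m)-\mu_{n,J}(R_m)$ is continuous on $(a_t,b_t)$. By Lemma \ref{lemma:cell}, it is within $2\Delta_{n,J}$ of $\mu_n(L_m)-\mu_n(R_m)$, which equals $-\mu_n(B)$ for $m$ near $a_t$ and $\mu_n(B)$ for $m$ near $b_t$. So $G$ has a zero whenever $\mu_n(B)>2\Delta_{n,J}$. Almost surely this holds for all large $n$ and $J$, by Lemma \ref{lemma:ties} and because $\mu_n(B)\to P(B)>0$.

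(D) If $P(B)=0$, then almost surely $B$ contains no observation, and all terms vanish. Otherwise, by (C), the cut is at an approximate median for all large $n$ and $J$. Then \eqref{eq:half} and Lemma \ref{lemma:cell}, applied to $C_{n,J}$ and to $B$, give
\[
\big|\mu_n(C_{n,J})-\tfrac12\mu_n(B)\big|\le\tfrac32\Delta_{n,J}.
\]
Since $\mu_n(B)\to P(B)$ almost surely, Lemma \ref{lemma:ties} completes the proof.
\end{proof}

\section{An example in which the inner limit does not exist}\label{ap:example}

This example explains the form of Theorem \ref{thm:main}(D), and is not used in its proof. Take $p=1$ and $B=(0,1)$, and let $P$ have density $\kappa\,(x-\frac12)\sin(x-\frac12)$, where $\kappa>0$ is a normalizing constant. The approximate medians are the solutions of $\mu_{n,J}(L_m)=\frac12$.

Put $F_J(m)=E\,S_J(\tilde x,m)$. By symmetry $F_J(\frac12)=\frac12$, and the identity $2\sin u\sum_{j=1}^J\cos((2j-1)u)=\sin(2Ju)$ gives
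\[
F_J'(\tfrac12)=\frac\kappa\pi\int_{-1/2}^{1/2}u\sin(2Ju)\,du=\frac{\kappa\,(\sin J-J\cos J)}{2\pi J^2}.
\]
This is negative for the infinitely many integers $J\ge3$ with $\cos J\ge\frac12$. Also $F_J(\frac14)<\frac12<F_J(\frac34)$ for large $J$, by Lemma \ref{lemma:step} and dominated convergence. For each $J$ with both properties, there is $\delta\in(0,\frac14)$ such that $F_J-\frac12$ has signs $-,+,-,+$ at $\frac14$, $\frac12-\delta$, $\frac12+\delta$, $\frac34$.

By the strong law at these four points, almost surely for all large $n$ there is an approximate median below $\frac12-\delta$ and another above $\frac12+\delta$. Choose the first for even $n$ and the second for odd $n$. The upper and lower limits of the proportion in the left child then differ by at least $P(|\tilde x-\frac12|<\delta)>0$.

\end{document}
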